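# Width Asymptotics of Feature Learning: How One Gradient Step Sets the Scaling Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the prediction risk of a two-layer network decays with its width $N$, after one gradient step on the first layer and ridge regression on the second. The teacher is a single-index model, and the activation is a sigmoid such as tanh or erf. Under the maximal update scaling $\eta=\bar\eta\sqrt N$, the risk for a meromorphic link is $d/n+N^{-\gamma}$ up to a factor $N^{o(1)}$, where $d$ is the input dimension and $n$ the sample size. The exponent $\gamma$ depends on the constant $\bar\eta$: it is an explicit arcsine function of the learning rate and the poles of the link, and it reaches $1$ at a critical learning rate. If the link is not analytic, no value of $\bar\eta$ gives a power law, but larger steps can restore one. For the softsign link, the risk has order $(\log N)^{-5}$ under the maximal update scaling and equals $N^{-5/6+o(1)}$ at $\eta=N^{2/3}$. Our lower bounds in $N$ hold for every choice of the second layer.

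## 1 Introduction

Our object is the two-layer neural network
$$f_{\rm NN}(x)=\frac1{\sqrt N}\sum_{j=1}^N a_j\,\sigma(\langle w_j,x\rangle),\qquad x\in\mathbb R^d,$$
trained on $n$ samples from a teacher $f^*(x)=g(\langle\beta,x\rangle)$. Ba et al. [1] update the first layer once, with the maximal update ($\mu$P) learning rate $\eta=\Theta(\sqrt N)$ [2], and then fit the second layer by ridge regression. For proportional $n,d,N$, they bound the limiting risk by
$$10\tau^*+C\Big(\sqrt{\tau^*d/n}+d/n\Big),\qquad \tau^*=\inf_\kappa\mathbb E\big(g(Z)-\bar\sigma(\kappa Z)\big)^2. \tag{1}$$
Here $Z\sim\mathcal N(0,1)$ and $\bar\sigma(t)=\mathbb E\sigma(t+Z)$. The residual $\tau^*$ is zero for $\sigma=g=\mathrm{erf}$ and positive for $\sigma=g=\tanh$.

The width is absent from (1), because it has been sent to infinity. Yet $\tau^*$ uses a single dilation of $\bar\sigma$, whereas the Gaussian second layer gives each neuron its own. The width decides how much of this diversity can be used. We therefore ask:

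> *After one gradient step, how fast does the risk decay with the width, and does the learning rate affect that speed?*

### 1.1 Contributions

One might expect the rate $1/N$, with $\bar\eta=\eta/\sqrt N$ entering only the prefactor. This fails already for tanh.

- In Section 3 we describe the functions that the trained features express. They are holomorphic between the two branches of a hyperbola, whose position is set by the learning rate.
- **Maximal update: $\eta=\bar\eta\sqrt N$.** In Section 4.1 we compute the width exponent. For $\sigma=g=\tanh$ it is
$$\gamma=\frac4\pi\arcsin\Big(\min\Big\{\frac{\pi\mu_1^2}{2}\bar\eta,\ \frac1{\sqrt2}\Big\}\Big),\qquad \mu_1=\mathbb E\,\mathrm{sech}^2Z .$$
- **Other scalings: $\eta=N^\alpha$.** In Section 4.2 we compute the exponent for all $\alpha\in[0,1)$ and two links. The best scaling is $\alpha=1/2$ for tanh, but $\alpha=2/3$ for softsign.

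### 1.2 Related Works

**One-step Feature Learning.** Dandi et al. [3] identify the teacher directions that one step can find. Learning rates below $\sqrt N$ create polynomial features of bounded degree [4, 5]. The works closest to ours are [6], which uses the replica method, and its rigorous counterpart [7]. They compute the limiting risk under $\mu$P for finitely supported second-layer initializations, and observe that more support points give more expressive features. These limits do not give a rate in $N$. Damian et al. [8] obtain Monte Carlo rates for polynomial teachers, but they erase the initialization by weight decay and resample biases. To our knowledge, no matching bounds on the width exponent were known for the procedure of [1].

**Scaling Laws and Learning Rate Transfer.** In solvable models of feature learning, power laws usually come from a power law assumed in the data or the teacher [9, 10]. Our inputs are isotropic, and our teacher has one direction. Optimal learning rates are observed to be stable across widths under $\mu$P [11]. Section 4.2 gives a nonlinear one-step example where this fails by a polynomial factor.

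**Analytic Approximation.** In fixed dimension, random features can approximate analytic functions at spectral rates [12]. In high dimension, the initial weights act as noise and prevent this. Our complex-analytic tools are classical: Bernstein-type theorems on a strip, and the sinh map of sinc methods [13]. Exponents of conformal origin are familiar in numerical analytic continuation [14]. In particular, Brown and Grabovsky [15] found an arcsine exponent for extrapolating completely monotone functions. We also use the sampling argument of [16] and the leave-one-out argument of [17].

## 2 Problem Setup and Basic Assumptions

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|u\|^2=\mathbb E|u(Z)|^2$. Constants $c,C>0$ may depend on all fixed parameters, but not on $n,d,N$. "W.h.p." means with probability tending to one.

### 2.1 Training Procedure

**The First Layer.** Let $f_0$ be the network at initialization. As in [1], the updated neurons are
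$$w_j^1=w_j+\frac{\eta a_j}{n}\sum_{i=1}^n\big(y_i-f_0(x_i)\big)\,\sigma'(\langle w_j,x_i\rangle)\,x_i .$$

**The Second Layer.** For $b\in\mathbb R^N$, set
$$f_b(x)=\sum_jb_j\sigma(\langle w^1_j,x\rangle),\qquad \mathcal R(b)=\mathbb E_x\big(f_b(x)-f^*(x)\big)^2.$$
Fix any $\lambda>0$. On $n$ fresh samples, let $\hat b$ minimize $\frac1n\sum_i(\tilde y_i-f_b(\tilde x_i))^2+\lambda|b|^2$. This is the estimator of [1] in the variable $b=a/\sqrt N$. We study
$$\mathcal R_1=\mathcal R(\hat b)\qquad\text{and}\qquad \mathcal R_{\rm opt}=\min_b\mathcal R(b)\le\mathcal R_1 .$$

### 2.2 Main Assumptions

**Assumption 1.**

1. **Scaling.** $N\to\infty$ through the integers, with $d\asymp N$ and $n\ge d$.
2. **Teacher.** $y_i=g(\langle\beta,x_i\rangle)+\varepsilon_i$, where $|\beta|=1$, $x_i\sim\mathcal N(0,I)$ and $\varepsilon_i\sim\mathcal N(0,\sigma_\varepsilon^2)$. The link $g$ is odd and Lipschitz, and $\mu_1^*=\mathbb Eg'(Z)\ne0$.
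3. **Initialization.** $w_j\sim\mathcal N(0,I/d)$ and $a_j\sim\mathcal N(0,1/N)$.

All the Gaussian variables above are independent.

**Assumption 2.** The activation has the form $\sigma(t)=\mathbb E\,\mathrm{erf}(t/\sqrt{2V})$ for a random variable $V>0$. It has three bounded derivatives, and $1-\sigma(t)\le C/t$ for $t>0$. Put
$$v=1+\operatorname{ess\,inf}V,\qquad M(z)=\mathbb E\Big(\frac v{1+V}\Big)^{z/2}.$$
There is $z_0\in(0,1)$ such that, for every $\delta>0$, $|M(z)|\ge c_\delta e^{-\delta|z|}$ on $\operatorname{Re}z\ge z_0$.

**Lemma 1.** Assumption 2 holds for erf with $v=3/2$, and for $\tanh$ and $\frac2\pi\arctan$ with $v=1$.

Let $\mu_1=\mathbb E\sigma'(Z)$. The effective step size of neuron $j$ is
$$\kappa_j=\eta\mu_1\mu_1^*a_j\sim\mathcal N(0,s^2),\qquad s=\eta|\mu_1\mu_1^*|/\sqrt N .$$

## 3 Which Functions Can the Trained Features Express?

For $\ell>0$ and $0<\theta<\pi/2$, define
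$$D_\theta(\ell)=\{\ell\sinh\zeta:|\operatorname{Im}\zeta|<\theta\}=\Big\{\xi\in\mathbb C:\frac{(\operatorname{Im}\xi)^2}{\sin^2\theta}-\frac{(\operatorname{Re}\xi)^2}{\cos^2\theta}<\ell^2\Big\}.$$
This is a conformal image of a strip. We omit $\ell$ when it is clear. For $\theta\le\pi/4$,
$$\operatorname{Re}\xi^2\ge-\ell^2\sin^2\theta\quad\text{on }\overline{D_\theta}. \tag{2}$$

The intuition for these regions is as follows. Since $w_j^1\approx w_j+\kappa_j\beta$, neuron $j$ outputs $\bar\sigma(\kappa_j\xi)$ at $\xi=\langle\beta,x\rangle$, plus noise from its initial weight. The noise penalizes large second-layer coefficients. For complex $\xi$, $|\bar\sigma(\kappa\xi)|^2$ can grow like $\exp(-\kappa^2\operatorname{Re}\xi^2/v)$. This is integrable against $\mathcal N(0,s^2)$ exactly on $D_{\pi/4}(\sqrt v/s)$. The next two propositions approach this region from either side.

### 3.1 From Networks to Holomorphic Functions

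Let $\bar\sigma_j(\xi)=\mathbb E_x[\sigma(\langle w_j^1,x\rangle)\mid\langle\beta,x\rangle=\xi]$ and $\bar f_b=\sum_jb_j\bar\sigma_j$.

**Proposition 2.** Fix $s_0,\nu>0$. Let $S\ge\max\{s,s_0\}$ satisfy $S(\sqrt{d/n}+N^{-1/2})\le N^{-\nu}$.

(a) W.h.p., for all $b$,
$$\mathcal R(b)\ge\|\bar f_b-g\|^2+c\sum_j\frac{b_j^2}{1+|\kappa_j|}.$$

(b) Fix $\theta<\pi/4$. There is a random variable $T_N=O_{\mathbb P}(1)$ such that w.h.p., for all $b$, the function $\bar f_b$ is entire and
$$|\bar f_b(\xi)|\le T_N\sqrt{NS^3\mathcal R(b)}\;|\xi|\qquad\text{on }\overline{D_\theta(\sqrt v/S)}.$$

### 3.2 From Holomorphic Functions to Networks

**Proposition 3.** Fix $\theta_1\in(\pi/4,\pi/2)$ and $s_0,\delta,C_0>0$. Suppose $s\ge s_0$, and put $\ell=\sqrt v/s$. Let $F$ be an odd function, possibly depending on $N$, such that:

- $F$ is holomorphic near $\overline{D_{\theta_1}}$, and $|F(\xi)|\le B\min\{|\xi|,1\}$ on $\overline{D_{\theta_1}}$, with $B\ge1$;
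- $F$ is real on $\mathbb R$, where $|F(\xi)|\le C_0(1+|\xi|)$.

Then, with $C$ independent of $F$, $B$ and $s$,
$$\mathbb E\mathcal R_1\le C\Big(\frac dn+\mathcal E(F)+sB^2N^{-1+\delta}\Big),\qquad \mathcal E(F)=\sup_{1/2\le r\le2}\mathbb E\big(F(rZ)-g(rZ)\big)^2 .$$

The term $d/n$ is not multiplied by $B^2$. Thus the sampling error of the gradient is not amplified, even when the second layer relies on large cancellations.

## 4 How Fast Does the Risk Decay with the Width?

### 4.1 $\eta=\Theta(\sqrt N)$: An Exponent That Depends on the Learning Rate

Fix $\bar\eta>0$ and let $\eta=\bar\eta\sqrt N$, so that $s$ and $\ell=\sqrt v/s$ are constants. With $\sup\emptyset=0$, define
$$\theta_*=\sup\{\theta\in(0,\pi/4]: g\text{ extends holomorphically to }D_\theta(\ell)\},\qquad \gamma=\frac{4\theta_*}{\pi}.$$

**Theorem 4.** Under Assumptions 1 and 2, the following hold for every $\delta>0$.

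(i) If $g$ has polynomial growth on $D_\theta$ for each $\theta<\theta_*$, then
$$\mathbb E\mathcal R_1\le C\big(d/n+N^{-\gamma+\delta}\big).$$

(ii) Suppose $n/d\ge N^\nu$ for some $\nu>0$. Then, for every link, $N^{\gamma+\delta}\mathcal R_{\rm opt}$ is not bounded in probability.

(iii) Suppose $n/d\ge N^\nu$. Suppose also that, for some polynomial $Q\ne0$, the product $Qg$ extends holomorphically to $D_{\pi/4}$ with polynomial growth. Then $\mathcal R_{\rm opt}\ge N^{-\gamma-\delta}$ w.h.p. If moreover $\sigma_\varepsilon>0$ or $n\ge Nd$, then
$$\mathcal R_1=N^{o_{\mathbb P}(1)}\Big(\frac dn+N^{-\gamma}\Big).$$

By (ii), a link that is not real-analytic admits no polynomial rate at any $\bar\eta$. At the other extreme, $g=\mathrm{erf}$ has $\gamma=1$ at every $\bar\eta$.

The region $D_\theta$ meets the imaginary axis in $i(-\ell\sin\theta,\ell\sin\theta)$, and the first poles of tanh are $\pm i\pi/2$. This gives the following.

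**Corollary 5.** Let $\sigma=g=\tanh$, $n\ge Nd$, and $\bar\eta_c=\sqrt2/(\pi\mu_1^2)\approx1.23$. Then
$$-\frac{\log\mathcal R_1}{\log N}\ \xrightarrow{\ \mathbb P\ }\ \begin{cases}\dfrac4\pi\arcsin\Big(\dfrac{\bar\eta}{\sqrt2\,\bar\eta_c}\Big),&\bar\eta\le\bar\eta_c,\\[2mm] 1,&\bar\eta\ge\bar\eta_c .\end{cases}$$
The same limit holds for $\mathcal R_{\rm opt}$.

The exponent is about $0.78$ at $\eta=\sqrt N$, and about $0.37$ at half that learning rate. Part (i) also applies when $n\asymp d$. It shows that for tanh the terms containing $\tau^*$ in (1) are not a true error floor.

**Remark.** The tail of the initialization matters. If the $\sqrt Na_j$ are instead i.i.d., centered and bounded, the proof of Proposition 2 works with every fixed $S>0$. The proof of (iii) then excludes any polynomial rate for $g=\tanh$. The power law is therefore absent from models with a finitely supported second layer.

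### 4.2 $\eta=N^\alpha$: Improvement Over the Maximal Update

For $\alpha>1/2$ most neurons saturate. About $N^{3/2-\alpha}$ of them still have $|\kappa_j|\le1$, while the saturated ones resolve the link near the origin at scale $1/s$. The best balance depends on the link.

**Theorem 6.** Suppose Assumptions 1 and 2 hold and $n\ge Nd$. Let $\mathcal R$ denote either $\mathcal R_1$ or $\mathcal R_{\rm opt}$.

(i) Let $\eta=N^\alpha$ with $1/2<\alpha<1$. Then $\mathcal R=N^{-\gamma(\alpha)+o_{\mathbb P}(1)}$, where
$$\gamma(\alpha)=\begin{cases}\frac32-\alpha,& g(\xi)=\tanh\xi,\\[1mm] \min\big\{5(\alpha-\frac12),\ \frac32-\alpha\big\},& g(\xi)=\xi/(1+|\xi|).\end{cases}$$
For $0\le\alpha<1/2$, both links have $\mathcal R=N^{o_{\mathbb P}(1)}$.

(ii) Let $g(\xi)=\xi/(1+|\xi|)$ and $\eta=\bar\eta\sqrt N$, with any fixed $\bar\eta>0$. Then $\mathcal R=\Theta_{\mathbb P}((\log N)^{-5})$.

For softsign, the exponent has its unique maximum $5/6$ at $\alpha=2/3$. Reaching risk $\epsilon$ thus takes width $\exp(\Theta(\epsilon^{-1/5}))$ under $\mu$P, but only $\epsilon^{-6/5+o(1)}$ with the larger step.

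## 5 Discussion and Conclusion

After one gradient step, the width exponent is decided by a competition between the Gaussian tail of the second layer and the complex singularities of the link. The constant in the learning rate changes the exponent, and a mild singularity on the real line changes the best scaling of the learning rate itself.

The analysis has the following limits.

- **Subpolynomial factors.** We do not identify the factors $N^{o(1)}$, which may be substantial at moderate width.
- **Architecture.** We treat odd sigmoids without biases. Other activations, or random biases, may lead to different regions.
- **Training time.** The results concern one step. They do not determine how learning rates transfer over long training.

## Appendix A. Auxiliary Results

### A.1 Proof of Lemma 1

For erf, take $V=1/2$, so that $M\equiv1$. In general, the mixture representation says that $\sigma'/2$ is the density of $\sqrt VZ$, whose characteristic function is $\mathbb Ee^{-V\omega^2/2}$.

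- For $\frac2\pi\arctan$, this function is $e^{-|\omega|}$, and $V$ has the law of $Z^{-2}$.
- For tanh, it is $\frac{\pi\omega/2}{\sinh(\pi\omega/2)}=\prod_{k\ge1}(1+\omega^2/4k^2)^{-1}$. Hence $V=\sum_kE_k/(2k^2)$ with i.i.d. standard exponentials $E_k$ [18].

In both cases $v=1$, and the derivative and tail conditions are clear. For $\operatorname{Re}z>-1$ and $t\ge0$, define
$$I_z(t)=\int_0^\infty\omega^ze^{-t\omega-\omega^2/2}\,d\omega.$$
Integrating the characteristic function against $\omega^{z-1}e^{-\omega^2/2}$ gives
$$M(z)=\frac{I_{z-1}(1)}{I_{z-1}(0)}\quad(\arctan),\qquad M(z)=\frac{\pi\sum_{m\text{ odd}}I_z(m\pi/2)}{I_{z-1}(0)}\quad(\tanh). \tag{3}$$

Integration by parts gives $I_z''-tI_z'=(z+1)I_z$. Let $T_{t,t'}$ be the passage time from $t$ down to $t'\ge0$ of the diffusion $dX=-X\,du+\sqrt2\,dB_u$. Since $I_z$ is bounded on $[0,\infty)$, optional stopping yields
$$I_z(t)=I_z(t')\,\mathbb Ee^{-(z+1)T_{t,t'}}. \tag{4}$$
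Such passage times are infinitely divisible, because they have independent increments in the level [19]. There is no drift term, since $T_{t,t'}$ is arbitrarily small with positive probability. With $\Pi$ the Lévy measure, we obtain for $\operatorname{Re}u\ge0$
$$|\mathbb Ee^{-uT_{t,t'}}|\ge\exp\Big(-\int\min\{2,|u|r\}\,\Pi(dr)\Big)\ge c_\delta e^{-\delta|u|}. \tag{5}$$
This settles arctan.

For tanh, (4) shows that for $\operatorname{Re}z\ge z_0$,
$$\sum_{m\ge3\text{ odd}}\Big|\frac{I_z(m\pi/2)}{I_z(\pi/2)}\Big|\le\sum_{m\ge3\text{ odd}}\frac{I_{z_0}(m\pi/2)}{I_{z_0}(\pi/2)}.$$
We have $I_1(t)\le t^{-2}$, and Jensen's inequality gives $I_1(t)\ge t^{-2}e^{-3/t^2}$. At $z_0=1$ the right side is therefore at most $(\pi^2/8-1)e^{12/\pi^2}<0.8$. By dominated convergence, it is below $0.9$ for some $z_0<1$.

Now (3)–(5) give $|M(z)|\ge c_\delta e^{-\delta|z|}|I_z(0)/I_{z-1}(0)|$. The last ratio equals $\sqrt2\,|\Gamma(\frac{z+1}2)/\Gamma(\frac z2)|$, which is bounded below on $\operatorname{Re}z\ge z_0$. ∎

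### A.2 Properties of the Gradient

Write $w_j^1=w_j+\kappa_j(h(w_j)-e_j)$, where
$$h(w)=\frac1{n\mu_1\mu_1^*}\sum_iy_i\,\sigma'(\langle w,x_i\rangle)x_i,\qquad e_j=\frac1{n\mu_1\mu_1^*}\sum_if_0(x_i)\,\sigma'(\langle w_j,x_i\rangle)x_i .$$

**Lemma 7.** Let $w\sim\mathcal N(0,I/d)$ and $x\sim\mathcal N(0,I)$ be independent of each other and of the data.

(a) For fixed $\delta>0$, $\ \mathbb P(\max_j|e_j|>N^{-1/2+\delta})\le C/N$.

(b) For fixed $p\ge2$, $\ \mathbb E|h(w)-\beta|^p\le C(d/n+1/d)^{p/2}$.

(c) For all $\kappa\in\mathbb R$,
$$\mathbb E\Big|\mathbb E_w\sigma(\langle w+\kappa h(w),x\rangle)-\mathbb E_w\bar\sigma(\kappa\langle h(w),x\rangle)\Big|^2\le C(1+\kappa^2)/d .$$

**Proof.** (a) With $X$ the data matrix, $|e_j|\le C\|X\|_{\rm op}|f_0(X)|/n$. We have $\|X\|_{\rm op}\le3\sqrt n$ except with probability $e^{-n/2}$. Given $X$ and the $w_j$, each $f_0(x_i)$ is a centered Gaussian of variance at most $1/N$. Hence $N|f_0(X)|^2/n$ has bounded moments of every order, and Markov's inequality applies.

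(b) Let $\bar h(w)$ be the mean of $h(w)$ over the data. Stein's lemma gives $\mu_1\mu_1^*\bar h(w)=A_1(w)\beta+A_2(w)w$, where
$$A_1(w)=\mathbb E_x\big[g'(\langle\beta,x\rangle)\sigma'(\langle w,x\rangle)\big],\qquad A_2(w)=\mathbb E_x\big[g(\langle\beta,x\rangle)\sigma''(\langle w,x\rangle)\big].$$
Both functions are $C$-Lipschitz. On the unit sphere of $\beta^\perp$ they equal $\mu_1\mu_1^*$ and $0$, respectively. The distance from $w$ to that sphere is $O(d^{-1/2})$ in every $L^p$, so
$$\mathbb E|\bar h(w)-\beta|^p\le Cd^{-p/2}. \tag{6}$$
Given $w$, the vector $h-\bar h$ is an average of $n$ i.i.d. centered vectors with $p$-th moments $O(d^{p/2})$. The Marcinkiewicz–Zygmund inequality in Hilbert space bounds its $p$-th moment by $C(d/n)^{p/2}$.

(c) We resample the component of $w$ along $\hat x=x/|x|$. With an independent $Z$, set
$$w'=w+\big(Z/\sqrt d-\langle w,\hat x\rangle\big)\hat x.$$
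Then $(w',x)$ has the law of $(w,x)$. The two inner expectations in (c) equal
$$\mathbb E_{w,Z}\,\sigma\big(Z|x|/\sqrt d+\kappa\langle h(w'),x\rangle\big)\qquad\text{and}\qquad\mathbb E_{w,Z}\,\sigma\big(Z+\kappa\langle h(w),x\rangle\big).$$
Since $\mathbb E(|x|/\sqrt d-1)^2\le C/d$, it suffices to show that $\mathbb E\langle h(w')-h(w),x\rangle^2\le C/d$.

Condition on $(w,w',x)$. The conditional mean is $\langle\bar h(w')-\bar h(w),x\rangle$, whose second moment is at most $C/d$ by (6). By Hölder's inequality, the conditional variance is at most $C|x|^2|w'-w|^2/n$, whose expectation is at most $C/n$. ∎

## Appendix B. Proof for the Trained Features

### B.1 Proof of Proposition 2

Write $w_j^1=k_j\beta+r_ju_j$, with $r_j\geq 0$ and $u_j\perp\beta$ a unit vector. W.h.p., $\max_j|\kappa_j|\le CS\sqrt{\log N}$. Put $\nu'=\min\{\nu/2,1/4\}$. Lemma 7(a), Lemma 7(b) with large $p$, and a union bound give $\max_j|w_j^1-w_j-\kappa_j\beta|\le N^{-\nu'}$ w.h.p. Together with Gaussian concentration for the $w_j$, this gives w.h.p.
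$$|k_j-\kappa_j|,\quad|r_j-1|,\quad|\langle u_i,u_j\rangle|\ \le\ CN^{-\nu'}\qquad\text{for all }i\ne j. \tag{7}$$
We work on these events.

**Part (a).** Let $H_L$ be the normalized Hermite polynomial of degree $L$, and put $\tau(t,r)=\mathbb E[\sigma(t+rZ)H_L(Z)]$. Since $\sigma$ is not a polynomial, we can fix $L\ge3/\nu'$ with $\tau(0,1)\ne0$.

Expand $f_b-f^*$ by Hermite degree in the coordinates orthogonal to $\beta$. Keeping only degrees $0$ and $L$ gives
$$\mathcal R(b)\ge\|\bar f_b-g\|^2+\sum_{i,j}b_ib_j\langle u_i,u_j\rangle^L\,\mathbb E\big[\tau(k_iZ,r_i)\,\tau(k_jZ,r_j)\big].$$
By continuity, $|\tau|\ge c$ near $(0,1)$. So the $j$-th diagonal entry of the quadratic form is at least $c\,\mathbb P(|k_jZ|\le c)\ge c/(1+|\kappa_j|)$, which in turn exceeds $c/N$. Since $|\tau|\le1$, the off-diagonal part has operator norm at most $CN^{1-L\nu'}\le CN^{-2}$. This proves (a).

**Part (b).** Gaussian convolution gives
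$$\bar\sigma_j(\xi)=\mathbb E_V\,\mathrm{erf}\Big(k_j\xi\big/\sqrt{2(V+r_j^2)}\Big).$$
Integration along a segment gives $|\mathrm{erf}(t)|\le2|t|\exp((-\operatorname{Re}t^2)_+)$ for complex $t$, so $\bar\sigma_j$ is entire. Take $\ell=\sqrt v/S$. By (2) and (7), on $\overline{D_\theta}$,
$$|\bar\sigma_j(\xi)|\le C|k_j\xi|\exp\Big(\frac{k_j^2\ell^2\sin^2\theta}{2(v-1+r_j^2)}\Big)\le C(1+|\kappa_j|)\,|\xi|\exp\Big(\frac{\kappa_j^2\sin^2\theta}{2S^2}\Big).$$
By (a) and the Cauchy–Schwarz inequality,
$$|\bar f_b(\xi)|^2\le C\,\mathcal R(b)\,|\xi|^2\sum_j(1+|\kappa_j|)^3e^{\kappa_j^2\sin^2\theta/S^2}.$$
Because $\sin^2\theta<1/2$ and $s\le S$, the last sum has expectation at most $CNS^3$. ∎

### B.2 Integral Representations

We first write a Cauchy kernel as a mixture of dilations of $\bar\sigma$.

**Lemma 8.** There is a function $\psi$, holomorphic on $|\arg\kappa|<\pi/4$, such that
$$\int_0^\infty\psi(p\kappa)\,\bar\sigma(\kappa\xi)\,\frac{d\kappa}\kappa=\frac{p\xi}{p^2+\xi^2}\qquad(\xi\in\mathbb R,\ |\arg p|<\pi/4). \tag{8}$$
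For every small $\epsilon>0$, on $|\arg\kappa|\le\pi/4-\epsilon$,
$$|\psi(\kappa)|\le C_\epsilon|\kappa|^{-z_0}\exp\Big(-(1-\epsilon)\frac{\operatorname{Re}\kappa^2}{2v}\Big). \tag{9}$$

**Proof.** Define
$$\Psi(z)=\frac{\sqrt\pi}2\,\frac{z\,(2v)^{z/2}\,\Gamma(\frac{1+z}2)}{M(z)},\qquad\psi(\kappa)=\frac1{2\pi i}\int_{\operatorname{Re}z=\rho}\Psi(z)\kappa^{-z}\,dz .$$
By Stirling's formula and Assumption 2, $|\Psi|\le e^{-(\pi/4-o(1))|\operatorname{Im}z|}$ on vertical strips in $\operatorname{Re}z\ge z_0$. So $\psi$ is holomorphic in the sector and does not depend on $\rho\ge z_0$. Taking $\rho=z_0$ proves (9) for bounded $|\kappa|$.

For large $|\kappa|$, put $u=\kappa^2/v$ and take $\rho=\operatorname{Re}u$. For any $\epsilon'>0$, Stirling's formula gives
$$|\Psi(z)\kappa^{-z}|\le Ce^{\Phi(z)+\epsilon'|z|},\qquad\Phi(z)=\tfrac12\operatorname{Re}\big[z\log(z/u)-z\big].$$
Along the line of integration, the derivative of $\Phi$ in $\operatorname{Im}z$ is $\frac12(\arg u-\arg z)$. Hence $\Phi$ is concave there, with maximum $-\frac12\operatorname{Re}u$ at $z=u$. Since $|\arg u|\le\pi/2-2\epsilon$, there is $K=K(\epsilon)$ with
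$$\Phi(z)\le-\tfrac12\operatorname{Re}u-\tfrac\epsilon2\big(|\operatorname{Im}z|-K|u|\big)_+ .$$
For $\epsilon'<\epsilon/4$, it follows that
$$|\psi(\kappa)|\le C|u|\exp\big(-\tfrac12\operatorname{Re}u+\epsilon'(K+1)|u|\big).$$
As $|u|\le C_\epsilon\operatorname{Re}u$, a sufficiently small $\epsilon'$ gives (9).

For $z_0<\operatorname{Re}z<1$,
$$\int_0^\infty\bar\sigma(t)t^{-z-1}dt=\frac{(2v)^{-z/2}\,\Gamma(\frac{1-z}2)M(z)}{z\sqrt\pi},\qquad\int_0^\infty\frac{t^{-z}}{1+t^2}\,dt=\frac\pi{2\cos(\pi z/2)}.$$
By the reflection formula, the second integral is $\Psi(z)$ times the first. Mellin inversion gives $\int_0^\infty\psi(\kappa)\kappa^{z-1}d\kappa=\Psi(z)$. Hence for $p=1$ the two sides of (8) have the same Mellin transform in $\xi>0$, and so they agree. Oddness and scaling give all real $\xi$ and all $p>0$. Analytic continuation in $p$, justified by (9), gives the rest. ∎

**Lemma 9.** In the setting of Proposition 3, there is a real function $\phi$ on $(0,\infty)$ such that
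$$|\phi(\kappa)|\le CBN^{2\delta}\,\frac{e^{-\kappa^2/4s^2}}{(1+\kappa)^2}.$$
Moreover, $F_\phi(\xi)=\int_0^\infty\phi(\kappa)\bar\sigma(\kappa\xi)\,d\kappa$ satisfies $|F_\phi-F|\le CBN^{-1}|\xi|^{m+1}$ on $\mathbb R$, where $m=\lceil1/\delta\rceil$.

**Proof.** *Step 1: an exact representation.* The upper boundary of $D_{\theta_1}$ is $i\mathcal C$, where $\mathcal C$ is the curve
$$p(t)=\ell(\cosh t\,\sin\theta_1-i\sinh t\,\cos\theta_1),\qquad t\in\mathbb R.$$
On $\mathcal C$ we have
$$|\arg p|\le\tfrac\pi2-\theta_1<\tfrac\pi4,\qquad \operatorname{Re}p^2\ge\ell^2\sin^2\theta_1,\qquad |p|\asymp\ell\cosh t,\qquad |dp/p|\asymp dt.$$
Integrate $F(u)\,\xi/(u^2-\xi^2)$ over $\partial D_{\theta_1}$. The integrand is $O(|u|^{-2})$, and the two branches contribute equally because $F$ is odd. With a suitable orientation of $\mathcal C$, the residue theorem gives
$$F(\xi)=\frac1\pi\int_{\mathcal C}F(ip)\,\frac{p\xi}{p^2+\xi^2}\,\frac{dp}p. \tag{10}$$

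Since $\sin^2\theta_1>1/2$, (9) with small $\epsilon$ gives
$$|\psi(p\kappa)|\le C|p\kappa|^{-z_0}e^{-c|p\kappa|^2}e^{-\kappa^2/4s^2}\qquad(p\in\mathcal C,\ \kappa>0).$$
For fixed $\rho\in(z_0,1]$ we have $|F(ip)|\le B|p|^\rho$. Also $\int_{\mathcal C}|p\kappa|^{\rho-z_0}e^{-c|p\kappa|^2}|dp/p|\le C$, uniformly in $\ell$ and $\kappa$. Therefore
$$\phi_0(\kappa):=\operatorname{Re}\frac1{\pi\kappa}\int_{\mathcal C}F(ip)\,\psi(p\kappa)\,\frac{dp}p\qquad\text{satisfies}\qquad|\phi_0(\kappa)|\le CB\kappa^{-1-\rho}e^{-\kappa^2/4s^2}. \tag{11}$$
Insert (8) into (10). The estimates with $\rho<1$ justify Fubini's theorem, and we obtain $F=F_{\phi_0}$ on $\mathbb R$.

*Step 2: removing the singularity at zero.* Let $\kappa_0=N^{-\delta}$. For $1\le k\le m$, (11) with $\rho<1$ gives $|\int_0^{\kappa_0}\phi_0\kappa^k\,d\kappa|\le CB\kappa_0^{k-1}$. Rescaling to $[0,1]$, we find a polynomial with these same $m$ moments on $(0,\kappa_0)$ and with supremum at most $CB\kappa_0^{-2}$ there.

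Let $\phi$ equal this polynomial on $(0,\kappa_0)$ and $\phi_0$ elsewhere. The bound on $\phi$ follows from (11) with $\rho=1$ and from $s\ge s_0$. Finally, $\bar\sigma(0)=0$ and each derivative of $\bar\sigma$ is bounded. Taylor expansion to order $m$ therefore gives
$$|F_\phi(\xi)-F(\xi)|\le CB|\xi|^{m+1}\int_0^{\kappa_0}\kappa^{m-1}d\kappa\le CBN^{-1}|\xi|^{m+1}.\qquad∎$$

### B.3 Proof of Proposition 3

**Reduction to Approximation.** Let $\Lambda=\min_b\{\mathcal R(b)+\lambda|b|^2\}\le\|g\|^2$. Condition on the trained weights, and run ridge regression on $n+1$ fresh samples, with the summed squared loss and penalty $n\lambda|b|^2$. Deleting one sample produces a copy of $\hat b$.

Each feature vector has squared norm at most $N$. By the Sherman–Morrison formula, each leave-one-out residual is therefore at most $1+N/(n\lambda)$ times the in-sample residual in absolute value. The expected sum of squared in-sample residuals is at most $(n+1)(\sigma_\varepsilon^2+\Lambda)$. By exchangeability,
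$$\sigma_\varepsilon^2+\mathbb E\mathcal R_1\le\Big(1+\frac N{n\lambda}\Big)^2(\sigma_\varepsilon^2+\mathbb E\Lambda),\qquad\text{so}\qquad\mathbb E\mathcal R_1\le\mathbb E\Lambda+Cd/n. \tag{12}$$

**Choice of Second Layer.** Let $\pi_s$ be the $\mathcal N(0,s^2)$ density. Extend $\phi$ from Lemma 9 by zero, and put $b_j=\phi(\kappa_j)/(N\pi_s(\kappa_j))$. Then
$$I:=\int(1+\kappa)^2\frac{\phi^2}{\pi_s}\,d\kappa\le CsB^2N^{4\delta}.$$
Direct computation and Cauchy–Schwarz give
$$\mathbb E|b|^2\le I/N,\qquad\mathbb E\Big(\sum_j|b_j\kappa_j|\Big)^2\le I,\qquad\Big(\int(1+\kappa)|\phi|\Big)^2\le I .$$

**Comparison with the Teacher.** Outside the event $\max_j|e_j|\le N^{-1/2+\delta}$, we use $\Lambda\le\|g\|^2$, at cost $C/N$. On this event we make four replacements, and bound the expected squared error of each.

1. Replace $f_b$ by $\tilde f(x)=\sum_jb_j\sigma(\langle w_j+\kappa_jh(w_j),x\rangle)$. Since $\sigma$ is Lipschitz, the cost is $CN^{-1+2\delta}I$.
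2. Given the data and $x$, the terms of $\tilde f$ are i.i.d. Replace $\tilde f$ by its conditional mean $\int\phi(\kappa)\,\mathbb E_w\sigma(\langle w+\kappa h(w),x\rangle)\,d\kappa$. The cost is at most $\mathbb E|b|^2\le I/N$.
3. Replace this mean by $\mathbb E_wF_\phi(\langle h(w),x\rangle)$. By Lemma 7(c) and Minkowski's inequality, the cost is $CI/d$.
4. Replace $F_\phi$ by $F$. By Lemmas 9 and 7(b), the cost is $CB^2N^{-2}$.

By Jensen's inequality, it remains to bound $\mathbb E\big(F(\langle h,x\rangle)-g(\langle\beta,x\rangle)\big)^2$ with $h=h(w)$. Condition on $h$.

- If $|h-\beta|\le1/2$, the conditional expectation is at most $2\mathcal E(F)+C|h-\beta|^2$.
- Otherwise it is at most $C(1+|h|^2)\le C'|h-\beta|^2$.

Lemma 7(b) bounds the total by $C(\mathcal E(F)+d/n+1/d)$. Summing the costs in (12) and renaming $\delta$ finishes the proof. ∎

## Appendix C. Proof for $\eta=\Theta(\sqrt N)$

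### C.1 Upper Bound: Theorem 4(i)

If $\theta_*=0$, the claim follows from (12). Otherwise fix $0<\theta<\theta_*$, $\theta_1\in(\pi/4,\pi/2)$ and a small $\epsilon>0$. Let $q$ be a positive integer with $|g|\le C(1+|\xi|)^q$ on $\overline{D_\theta}$.

**Removing the Growth.** With $R=N^\epsilon$ and an integer $m\ge1/\epsilon$, set
$$\chi(\xi)=\Big[1-\Big(\frac{\xi^2}{\xi^2+R^2}\Big)^m\Big]^q.$$
By (2), $|\xi^2+R^2|\ge|\xi|^2$ on $\overline{D_\theta}$ once $R\ge\ell$. Hence $|\chi|\le C\min\{1,R^2/|\xi|^2\}^q$ and $|g\chi|\le CR^q$ there. On $\mathbb R$ we have $0\le\chi\le1$ and $1-\chi\le q(\xi/R)^{2m}$, so $\mathcal E(g\chi)\le CN^{-4}$.

**Frequency Truncation.** Put $G(\zeta)=(g\chi)(\ell\sinh\zeta)$ and
$$J_\omega(\zeta)=\frac1{2\pi}\int_{\mathbb R}G(t)\,e^{i\omega(\zeta-t)-(\zeta-t)^2}\,dt .$$
Each $J_\omega$ is entire. Shifting the contour to $\operatorname{Im}t=-\theta\operatorname{sgn}\omega$ gives
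$$|J_\omega(\zeta)|\le CR^qe^{|\omega|(|\operatorname{Im}\zeta|-\theta)}\qquad(|\operatorname{Im}\zeta|\le\pi/2).$$
For real $\zeta$, Fourier inversion of $t\mapsto G(t)e^{-(\zeta-t)^2}$ gives $G(\zeta)=\int_{\mathbb R} J_\omega(\zeta)\,d\omega$. Define
$$F(\ell\sinh\zeta)=\int_{-\Omega}^\Omega J_\omega(\zeta)\,d\omega.$$
The right side is the convolution of $G$ with a real even kernel, so $F$ is odd and real on $\mathbb R$. Moreover,
$$|F-g\chi|\le CR^qe^{-\Omega\theta}\ \text{ on }\mathbb R,\qquad|F|\le CR^qe^{\Omega(\theta_1-\theta)}\ \text{ on }\overline{D_{\theta_1}}.$$

Take $\Omega=\log N/(2\theta_1)$. For small $\epsilon$, the first bound gives $|F|\le C(1+|\xi|)$ on $\mathbb R$. By the Schwarz lemma, Proposition 3 applies with $B=CR^qe^{\Omega(\theta_1-\theta)}$. It yields
$$\mathbb E\mathcal R_1\le C\big(d/n+N^{-\theta/\theta_1+(2q+1)\epsilon}\big).$$
Choose $\theta$ close to $\theta_*$ and $\theta_1$ close to $\pi/4$, and then $\epsilon$ small. ∎

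### C.2 Lower Bounds: Theorem 4(ii) and (iii)

We use the following form of the three-lines theorem.

**Lemma 10.** Fix $\ell$, $q$, $\theta<\pi/4$ and $t\in(0,1)$. Let $H$ be holomorphic near $\overline{D_\theta}$, with $|H|\le K(1+|\xi|)^q$ on $\overline{D_\theta}$ and $\int_{\mathbb R}|H|^2e^{-2\xi^2}d\xi\le\epsilon^2$. Then $|H|\le C\epsilon^{1-t}K^t$ on any fixed compact subset of $D_{t\theta}$.

**Proof.** Put $U(\zeta)=H(\xi)e^{-\xi^2}$ with $\xi=\ell\sinh\zeta$. On $\overline{D_\theta}$ we have $\operatorname{Re}\xi^2\ge c|\xi|^2-C$, so $U$ decays rapidly in the strip. Plancherel's identity on the lines $\operatorname{Im}\zeta=0,\pm\theta$ gives
$$\|\hat U\|_{L^2}\le C\epsilon,\qquad \|e^{\theta|\omega|}\hat U\|_{L^2}\le CK.$$
By Hölder's inequality, $\|e^{t\theta|\omega|}\hat U\|_{L^2}\le C\epsilon^{1-t}K^t$. Fourier inversion and Cauchy–Schwarz finish the proof. ∎

Apply Proposition 2 with $S=s$ to the minimizer $b$ of $\mathcal R$. Fix $\gamma'>\gamma$ and $\theta<\pi/4$. On the event $\mathcal R_{\rm opt}\le KN^{-\gamma'}$, up to a set of vanishing probability,
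$$\|\bar f_b-g\|\le \sqrt K\,N^{-\gamma'/2},\qquad|\bar f_b(\xi)|\le T_N\sqrt{Ks^3}\,N^{(1-\gamma')/2}|\xi|\quad\text{on }\overline{D_\theta}. \tag{13}$$
If $\gamma'>1$, these bounds force $\|g\|\le o_{\mathbb P}(1)$, so the event has vanishing probability. This settles both lower bounds in $N$ when $\gamma=1$. From now on let $\gamma<\gamma'\le1$, and choose $t<\gamma'$ and $\theta<\pi/4$ with $t\theta>\theta_*$.

**Part (ii).** Suppose that $N^{\gamma'}\mathcal R_{\rm opt}$ is bounded in probability. For a large fixed $K$ and every large $N$, some realization then satisfies (13) with $T_N\le K$. Call the resulting entire function $u_N$.

By Lemma 10, $|u_{2N}-u_N|\le CN^{(t-\gamma')/2}$ on compact subsets of $D_{t\theta}$. So $u_{2^k}$ converges locally uniformly on $D_{t\theta}$, and its limit extends $g$. This contradicts $t\theta>\theta_*$.

**Part (iii), width term.** The link is meromorphic on $D_{\pi/4}$ with finitely many poles, and one pole $\xi_0$ lies on $\partial D_{\theta_*}$. After cancelling superfluous factors $\xi-\xi_0$ from $Q$, we have $Q(\xi_0)=0$ and $(Qg)(\xi_0)\ne0$.

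Under (13) with $K=1$, apply Lemma 10 to $H=Q(g-\bar f_b)$. It gives
$$0<|(Qg)(\xi_0)|=|H(\xi_0)|\le C(1+T_N)\,N^{(t-\gamma')/2}.$$
The right side tends to zero in probability. Hence $\mathbb P(\mathcal R_{\rm opt}\le N^{-\gamma'})\to0$.

**Part (iii), sample term.** If $n\ge Nd$, then $d/n\le N^{-\gamma}$ and no further lower bound is needed. Suppose that $\sigma_\varepsilon>0$, and put $\epsilon^2=d/(n\log N)$. Choose $e^{cd}$ unit vectors with pairwise distances in $[\epsilon,2\epsilon]$.

The corresponding teachers are $|\mu_1^*|\epsilon$-separated in $L^2$, as their linear components show. The laws of the $2n$ samples have pairwise Kullback–Leibler divergence at most $Cn\epsilon^2=o(d)$. By Fano's inequality, the probability of $\mathcal R_1<\mu_1^{*2}\epsilon^2/4$, averaged over these teachers, tends to zero. By rotational invariance, that probability does not depend on $\beta$.

Finally, the hypothesis of (iii) implies that of (i), which supplies the matching upper bound. ∎

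## Appendix D. Proof for $\eta=N^\alpha$

We prove Theorem 6. Throughout, $d/n\le1/N$.

### D.1 Upper Bounds

For $\alpha<1/2$, (12) gives $\mathbb E\mathcal R_1\le C$. In the remaining cases we apply Proposition 3 with $\theta_1=\pi/3$.

**Tanh, $\alpha>1/2$.** Here $s\asymp N^{\alpha-1/2}$ and $\ell\to0$. Taking $F=g$ and $B=O(1)$ gives $\mathbb E\mathcal R_1\le CsN^{-1+\delta}$.

**Softsign, $\alpha>1/2$.** Take
$$F(\xi)=\frac\xi{1+\xi\tanh(\xi/\ell)}.$$
On $\overline{D_{\pi/3}(\ell)}$ we have $|\tanh(\xi/\ell)|\le C_1$, with $C_1$ independent of $\ell$. For $|\xi|\le1/(2C_1)$, the denominator has modulus at least $1/2$. On the rest of the region, $\tanh(\xi/\ell)\to\operatorname{sgn}\operatorname{Re}\xi$ uniformly as $\ell\to0$, so the modulus is eventually at least $\frac12\max\{1,|\xi|\}$. Thus $B=O(1)$.

On $\mathbb R$ we have $|F-g|\le2\xi^2e^{-2|\xi|/\ell}$, so $\mathcal E(F)\le C\ell^5$. Therefore
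$$\mathbb E\mathcal R_1\le C\big(s^{-5}+sN^{-1+\delta}\big).$$

**Softsign, fixed $s$.** On the real line, $G(\zeta)=g(\ell\sinh\zeta)-\tanh\zeta$ is integrable, and its third distributional derivative is a finite measure. Hence $|\hat G(\omega)|\le C(1+|\omega|)^{-3}$. Take
$$F(\ell\sinh\zeta)=\tanh\zeta+\frac1{2\pi}\int_{-\Omega}^\Omega\hat G(\omega)e^{i\omega\zeta}\,d\omega,\qquad\Omega=\tfrac14\log N .$$
This function is odd, and it is real and uniformly bounded on $\mathbb R$. We may take $B=CN^{\pi/12}$, and Plancherel's identity gives $\mathcal E(F)\le C\Omega^{-5}$. Since $\pi/6<1$, we obtain $\mathbb E\mathcal R_1\le C(\log N)^{-5}$.

### D.2 Lower Bounds

Since $\alpha<1$, Proposition 2 applies with $S=\max\{s,1\}$. Let $b$ minimize $\mathcal R$.

**The Cost of Saturation.** Let $\alpha>1/2$, and define
$$\mathcal L(u)=\int_1^2\big(u(\xi+1)-u(\xi)\big)\,d\xi.$$
Then $|\mathcal L(u)|\le C\|u\|$, and $\mathcal L(g)>0$ for both links. The tail condition in Assumption 2 and (7) give $|\bar\sigma_j(\xi)-\operatorname{sgn}k_j|\le C/(1+|\kappa_j|)$ for $\xi\ge1$. So $|\mathcal L(\bar\sigma_j)|\le C/(1+|\kappa_j|)$. By Proposition 2(a) and Cauchy–Schwarz,
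$$\mathcal L(g)^2\le C\,\mathcal R_{\rm opt}\Big(1+\sum_j\frac1{1+|\kappa_j|}\Big)=\mathcal R_{\rm opt}\cdot O_{\mathbb P}\Big(\frac{N\log N}s\Big).$$
Thus $\mathcal R_{\rm opt}\ge sN^{-1-\delta}$ w.h.p. for both links.

**The Cost of the Singularity.** Let $g$ be softsign, and put $\ell=\sqrt v/S$ and $r=\ell/4$. We may assume $\mathcal R_{\rm opt}\le1$.

The disc $|\xi|\le2r$ lies in $\overline{D_{\pi/6}}$, so w.h.p. $|\bar f_b|\le N^2$ on it by Proposition 2(b). By Cauchy's estimates, the Taylor polynomial of degree $k=\lceil10\log_2N\rceil$ approximates $\bar f_b$ on $[-r,r]$ within $N^{-8}$.

For $|t|\le1$,
$$g(rt)=rt-r^2\,t|t|+r^3\frac{t^3}{1+r|t|}.$$
The last fraction has a uniformly bounded third derivative. By Jackson's theorem, it is within $Ck^{-3}$ of a polynomial of degree $k$. For the middle term, the Legendre polynomials satisfy
$$\int_0^1t^2P_j(t)\,dt=\frac{\sqrt\pi}{4\,\Gamma(2-j/2)\,\Gamma((j+5)/2)}.$$
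So the orthonormal Legendre coefficients of $t|t|$ have modulus of order $j^{-3}$ for odd $j$. Its distance in $L^2[-1,1]$ from the polynomials of degree $k$ is therefore of order $k^{-5/2}$.

Since $r\ge cN^{-1/2}$, the Taylor error $N^{-8}$ is negligible against $r^2k^{-5/2}$. Changing variables back to $\xi=rt$, we conclude that w.h.p.
$$\mathcal R_{\rm opt}\ge\|\bar f_b-g\|^2\ge cr^5k^{-5}\ge c\,(S\log N)^{-5}.$$
Together with the saturation bound, this matches the softsign upper bounds for every $\alpha\in[0,1)$ and for every fixed $\bar\eta$.

**Tanh, $\alpha<1/2$.** Here $s\to0$, so Proposition 2 applies with any fixed $S>0$. The width argument for Theorem 4(iii) then gives $\mathcal R_{\rm opt}\ge N^{-\gamma_S-\delta}$ w.h.p., where $\gamma_S=\frac4\pi\arcsin\big(\pi S/(2\sqrt v)\big)$ for small $S$. Letting $S\to0$ completes the proof. ∎
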